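\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\op}[1]{\mathcal{#1}}
\newcommand{\set}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Let}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{v^{\star}}
\newcommand{\tm}{t_{\max}}
\newcommand{\wh}{\widehat}
\newcommand{\Pinf}{\op{P}_{\infty}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{As}[Thm]{Assumption}

\title[Tail Completion in Control]{Tail Completion in Control:\\ Long Horizons at the Cost of the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The cost of value iteration grows with the horizon $H=1/(1-\gamma)$.
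In policy evaluation, completing a truncated return with the limiting kernel replaces $H$ by a mixing time.
We prove that the same replacement is possible in control, where the policy and its recurrent classes change between iterations.
For every $\gamma\in(0,1]$, a finite Markov decision process is solved to normalized accuracy $\eps$ by $O(\log(1/\eps))$ discounted problems with the same transitions and horizon $\tau\,\mathrm{polylog}(1/\eps)$.
Here $\tau$ bounds the time that a policy needs to approach its own limiting kernel, so multichain, periodic, and average-reward problems are all covered.
The standard reduction needs a horizon of order $\tau/\eps$.
As a consequence, $O(\tau\log^3(1/\eps))$ Bellman backups suffice, whatever the discount factor, the number of states, and the action gaps.
This is optimal among backup methods up to a factor $\log^2(1/\eps)$.
The reduction also removes $H$ from the amplification of backup errors, extends to nearly decomposable dynamics, and has a model-free implementation that converges under every exploring behavior policy.
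\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Long horizons are a basic source of difficulty in value-based reinforcement learning.
In a Markov decision process (MDP) with discount factor $\gamma$, value iteration (VI) needs on the order of $H=1/(1-\gamma)$ backups to halve its error, and it amplifies the error of each backup by the same factor.
In the worst case, first-order methods cannot avoid this number of backups~\cite{goyal,leeryu23}.
Many chains, however, settle long before time $H$.
Once the powers of a transition operator $\op{P}^\pi$ are close to its \emph{limiting kernel} (LK) $\Pinf^\pi$, the rest of the return is known:
\begin{equation}\label{eq:tail}
Q^\pi=\sum_{k\ge0}(\gamma\op{P}^\pi)^k r\approx\sum_{k<n}(\gamma\op{P}^\pi)^k r+\frac{\gamma^n}{1-\gamma}\Pinf^\pi r .
\end{equation}
The cost of evaluating a policy is therefore governed by its mixing time.
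This paper asks whether the same is true of finding an optimal one.

One line of work builds the long-run structure into the iteration.
It includes rank-one corrections~\cite{bertsekas95,r1vi} and deflation~\cite{ddvi}.
In control, the corrections in~\cite{r1vi,ddvi} act on the constant vector, and the rate of the deflated iteration has been analyzed through a joint spectral radius~\cite{dlee}.
Such corrections leave the rate at $\gamma$ when there are two absorbing states with different rewards.
Ok et al.~\cite{lkql} allow several recurrent classes by using~\eqref{eq:tail}, which they call \emph{tail completion}.
They prove an improvement for near-on-policy evaluation.
For control, their rate bound exceeds $\gamma$, and convergence is proved only for trace parameters $\lambda<(1-\gamma)/(2\gamma)$.

A second line of work treats the average-reward limit.
Undiscounted VI converges geometrically in aperiodic multichain MDPs~\cite{sf79}, but the time before this regime begins depends on the reward gaps.
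The non-asymptotic rates of Lee and Ryu~\cite{leeryu25} and of Zurek and Chen~\cite{zc25} are of order $1/k$ after $k$ backups.
Similarly, the standard reductions to a discounted problem use a horizon proportional to $1/\eps$~\cite{js21,zc24}.
Several of these results need less than a mixing assumption.
Their bounds nevertheless remain polynomial in $1/\eps$ when every policy mixes in two steps.

We give a reduction whose horizon is the mixing time, up to logarithms of $1/\eps$.
It makes two passes.
The first solves a few short-horizon problems and completes the tail.
Its output may be inaccurate, but it has two one-sided properties: it barely exceeds the optimal value anywhere, and its long-run average under an optimal policy is never too small.
The second pass converts these two properties into a uniform error bound.
Neither pass has to identify an optimal policy or a recurrent class.

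Our contributions are the following.
\begin{itemize}
\item[(i)] \textbf{A horizon reduction for control.}
Any finite MDP, with any $\gamma\in(0,1]$, reduces to logarithmically many short-horizon problems, with only a logarithmic loss in accuracy (Theorem~\ref{thm:main}).
Only policies that look nearly optimal at the short horizon have to mix quickly.
\item[(ii)] \textbf{Nearly tight backup complexity.}
We obtain a global bound of $O(\tau\log^3(1/\eps))$ backups (Corollary~\ref{cor:backups}) and extend it to nearly decomposable dynamics (Theorem~\ref{thm:meta}).
Both bounds are tight up to logarithms, and mixing of the optimal policy alone is not sufficient (Proposition~\ref{prop:lower}).
To our knowledge, this is the first backup bound for multichain control that is polylogarithmic in $1/\eps$ and free of the horizon, the dimension, and the gaps.
\item[(iii)] \textbf{Model-free learning.}
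The reduction can be run as a stack of local Q-learning updates under any exploring behavior policy. It also transfers short-horizon sample bounds to all horizons (Corollaries~\ref{cor:async} and~\ref{cor:samples}).
\end{itemize}

Several ingredients have precedents.
Up to a change of variables, the step used in both passes is the $\kappa$-value iteration of Efroni et al.~\cite{efroni}, which is a proximal step~\cite{bertsekas18}.
On its own, it needs on the order of $H/h$ problems of horizon $h$; see also~\cite{reuse}.
Tang et al.~\cite{tang} expand the value of a fixed policy in short-horizon values.
Following many short steps by one long step is the idea of projective integration~\cite{gear}, and the treatment of navigation between recurrent classes as a separate task is emphasized in~\cite{zc25}.
What is new here is the one-sided contraction in Lemma~\ref{lem:over} and its combination with the second pass.

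Section~\ref{sec:prelim} introduces the short-horizon operator and the mixing time.
Section~\ref{sec:main} presents the reduction and its consequences, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} discusses limitations.
The proofs are collected in Appendix~\ref{appx:proofs}.

\textbf{Notation.}
We write $\norm{\cdot}$ for the $\infty$-norm and for the operator norm that it induces.
Inequalities and maxima of vectors are entrywise, and a scalar also stands for the corresponding constant vector.
Calligraphic letters denote operators, $\op{I}$ is the identity, and $\N\Let\{1,2,\dots\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{MDPs and normalized values}

Consider an MDP with finite state and action spaces $\set{S}$ and $\set{A}$, transition kernel $P$, reward $r\colon\set{S}\times\set{A}\to[0,1]$, and discount factor $\gamma\in(0,1]$.
The horizon is $H\Let1/(1-\gamma)$, with $H=\infty$ for $\gamma=1$.
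Let $\set{Q}\Let\R^{\set{S}\times\set{A}}$, and let $\Pi$ be the set of deterministic stationary policies.
For $\pi\in\Pi$ and $x\in\set{Q}$, define
\[
\op{P}^\pi x(s,a)\Let\sum_{s'}P(s'|s,a)\,x(s',\pi(s')),\qquad \op{M}x\Let\max_{\pi\in\Pi}\op{P}^\pi x .
\]
Any policy that is greedy for $x$ attains this maximum in all entries.
One evaluation of $\op{M}$ is called a \emph{backup}.

The limiting kernel $\Pinf^\pi$ is the Ces\`aro limit of the powers of $\op{P}^\pi$.
For a horizon $t\in[1,\infty)$, the occupancy operator is
\[
\op{N}_t^\pi\Let\bigl(\op{I}+(t-1)(\op{I}-\op{P}^\pi)\bigr)^{-1}=\frac1t\sum_{k\ge0}\Bigl(1-\frac1t\Bigr)^k(\op{P}^\pi)^k ,
\]
and we set $\op{N}_\infty^\pi\Let\Pinf^\pi$.
For a fixed policy, these matrices are stochastic and commute, $\Pinf^\pi$ absorbs each of them, and $\op{N}_t^\pi\to\Pinf^\pi$ as $t\to\infty$~\cite[App.~A]{puterman}.

We work with the \emph{normalized} values
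\[
v^\pi\Let\op{N}_H^\pi r\in[0,1]^{\set{S}\times\set{A}},\qquad \vs\Let\max_{\pi\in\Pi}v^\pi .
\]
Thus $v^\pi=(1-\gamma)Q^\pi$ for $\gamma<1$, and $v^\pi$ is the long-run average reward for $\gamma=1$.
There is an optimal policy $\pi^\star\in\Pi$, that is, one with $v^{\pi^\star}=\vs$, and
\begin{equation}\label{eq:bellman}
v^\pi=(1-\gamma)r+\gamma\op{P}^\pi v^\pi,\qquad \vs=(1-\gamma)r+\gamma\op{M}\vs .
\end{equation}
These facts are standard for $\gamma<1$, and they pass to the limit $\gamma=1$ because $\Pi$ is finite.
A policy is $\eps$-optimal if its normalized value is at least $\vs-\eps$.

\subsection{Short-horizon operator}

Fix a finite short horizon $h\in[2,H]$, and let
\[
\beta\Let1-\frac1h,\qquad q\Let\frac{h-1}{H-1},\qquad \alpha\Let1-q .
\]
For $\gamma=1$, this gives $q=0$ and $\alpha=1$.
The \emph{short-horizon operator} is
\[
\op{S}_hf\Let\max_{\pi\in\Pi}\op{N}_h^\pi f,\qquad f\in\set{Q}.
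\]
It returns the normalized optimal value of the MDP with kernel $P$, reward $f$, and discount factor $\beta$.
Hence one policy attains the maximum in all entries, and $\op{S}_hf$ is the fixed point of the $\beta$-contraction
\begin{equation}\label{eq:shortVI}
x\mapsto f/h+\beta\op{M}x .
\end{equation}
The operator $\op{S}_h$ is monotone, nonexpansive, and positively homogeneous, and it commutes with the addition of constants.
A \emph{$\xi$-solver} is any procedure that, given $f$, returns $x\in\set{Q}$ and $\pi\in\Pi$ with
\[
\norm{x-\op{S}_hf}\le\xi\qquad\text{and}\qquad\op{N}_h^\pi f\ge\op{S}_hf-\xi .
\]

\subsection{Mixing to the limiting kernel}

The \emph{mixing time} $t(\pi)$ is the smallest $n\in\N$ for which some convex combination $\op{K}$ of $\op{I},\op{P}^\pi,\dots,(\op{P}^\pi)^n$ satisfies
\[
\norm{\op{K}-\Pinf^\pi}\le1/2 .
\]
We write $\tm\Let\max_{\pi\in\Pi}t(\pi)$.
Taking $\op{K}$ to be a single power shows that $t(\pi)$ is at most the usual mixing time of an ergodic chain.
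Taking a Ces\`aro average shows that $\tm$ is finite in \emph{every} finite MDP.
It depends on neither $r$ nor $\gamma$, and it involves no products of the transition operators of different policies.

\section{Tail completion in control}\label{sec:main}

\subsection{Horizon reduction}

Algorithm~\ref{alg:lkhr} states the \emph{limiting-kernel horizon reduction} (LKHR).
With an exact solver, its iterates are
\begin{equation}\label{eq:exact}
x_i=\op{S}_h(r+\alpha x_{i-1}),\qquad y_0=x_m-\alpha x_{m-1},\qquad y_i=\op{S}_h(qr+\alpha y_{i-1}),
\end{equation}
for $i=1,\dots,m$, starting from $x_0=0$.

\begin{algorithm}[ht]
\caption{Limiting-kernel horizon reduction (LKHR)}\label{alg:lkhr}
\begin{algorithmic}[1]
\STATE \texttt{input:} short horizon $h$, depth $m$, and a $\xi$-solver; set $\wh x_0=0$
\FOR{$i=1,\dots,m$}
\STATE \texttt{solve:} obtain $\wh x_i$ for the reward $r+\alpha\wh x_{i-1}$; if $i=m$, keep the policy as $\pi_0$
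\ENDFOR
\STATE \texttt{complete:} $\wh y_0=\wh x_m-\alpha\wh x_{m-1}$
\FOR{$i=1,\dots,m$}
\STATE \texttt{solve:} obtain $\wh y_i$ and $\pi_i$ for the reward $qr+\alpha\wh y_{i-1}$
\ENDFOR
\STATE \texttt{return:} $\wh y_m$ and $\pi_0,\dots,\pi_m$
\end{algorithmic}
\end{algorithm}

To see why the middle step is a tail completion, define
\[
\op{W}x\Let r+(h-1)(\op{M}x-x).
\]
The fixed-point equation of~\eqref{eq:shortVI} gives $x_i-\alpha x_{i-1}=\op{W}x_i$.
For $\gamma<1$, let $Q=(h-1)x/\gamma$ and $\op{T}Q=r+\gamma\op{M}Q$. Then
\[
\op{W}x=(1-\gamma)\Bigl(Q+\frac1{1-\gamma}(\op{T}Q-Q)\Bigr).
\]
Thus $\op{W}$ extends the current Bellman residual over the whole horizon.
The limiting kernel itself is never formed.

The next lemma is the central estimate.
It concerns the \emph{overshoot} of the completion, that is, the amount by which $\op{W}x$ exceeds $\vs$.

\begin{Lem}[Contraction of the overshoot]\label{lem:over}
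Let $x\in\set{Q}$ and $R\ge0$ satisfy $\op{W}x\le\vs+R$.
For $\pi\in\Pi$, let $u\Let\op{N}_h^\pi(r+\alpha x)-\alpha x-\vs$.
\begin{itemize}
\item[(i)] We have $u\le R$. Moreover, $u\le(R+\op{K}u)/2$ for every convex combination $\op{K}$ of the powers $(\op{P}^\pi)^j$ with $0\le j\le h/2$.
\item[(ii)] If $m\in\N$ and $2m\,t(\pi)\le h$, then
\[
u\le\tfrac12\bigl(R+2^{-m}\norm{u}\bigr)\qquad\text{and}\qquad \vs-v^\pi\le4(R-u)+2^{-m}(1+\norm{u}).
\]
\end{itemize}
\end{Lem}

If $x=x_i$ and $\pi$ solves the next short-horizon problem, then $u=\op{W}x_{i+1}-\vs$.
Each step of the first pass therefore halves the overshoot, up to an exponentially small term.
This holds however much the policy changes, so the discontinuity of the greedy map, which limits the control analysis in~\cite{lkql}, has no effect.

We need mixing only for the policies that the first pass can select.

\begin{As}[Mixing of competitive policies]\label{as:mix}
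The numbers $\tau\in\N$ and $\kappa\in(0,1]$ satisfy the following conditions.
\begin{itemize}
\item[(a)] $\op{S}_hr\le\vs+\kappa$, and some optimal policy has $t(\pi^\star)\le\min\{\tau,\kappa h/4\}$.
\item[(b)] $t(\pi)\le\tau$ for every $\pi\in\Pi$ with $\op{N}_h^\pi r\ge\vs-12\kappa$.
\end{itemize}
\end{As}

Every finite MDP satisfies this assumption with $\tau=\tm$ and $\kappa=1$, provided that $h\ge4\tm$.
Section~\ref{sec:examples} shows that a smaller $\kappa$ can allow a much smaller $\tau$.

The policies returned by LKHR define a \emph{staged policy} $\wh\pi$.
It keeps a counter that starts at $m$.
Before each transition, it tosses coins with success probability $\alpha/h$ and lowers the counter by one at each success, stopping at the first failure or at zero.
The next action is chosen by $\pi_i$, where $i$ is the value of the counter.
Thus $\wh\pi$ eventually follows the stationary policy $\pi_0$.
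We write $v^{\wh\pi}$ for its normalized value.

\begin{Thm}[Horizon reduction]\label{thm:main}
Let $\gamma\in(0,1]$ and suppose that Assumption~\ref{as:mix} holds.
Let $m\ge5$ be an integer with $h\ge2m\tau$ and $H\ge2mh$.
Then the output of \emph{LKHR} satisfies
\[
\norm{\wh y_m-\vs}\le7\cdot2^{-m}+3m\xi .
\]
If $2m\xi\le1$, every reward passed to the solver has norm at most $2m$.
If $2m\xi\le\kappa$, then also
\[
v^{\wh\pi}\ge\vs-63\cdot2^{-m}-36m\xi .
\]
\end{Thm}

To reach accuracy $\eps$, it is enough to take $m=O(\log(1/\eps))$, $h=2m\tm$, and $\xi$ of order $\eps/m$.
None of these choices depends on $\gamma$.
The condition $H\ge2mh$ excludes only problems whose own horizon is already $O(\tm\log^2(1/\eps))$.

\subsection{Number of backups}

We first use VI as the short-horizon solver.
Each application of~\eqref{eq:shortVI} may have an error of norm at most $\nu$, as happens when a function approximator is fitted to the backed-up values.

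\begin{Cor}[Horizon-free value iteration]\label{cor:backups}
In the setting of Theorem~\ref{thm:main}, let $h\in\N$ and $4mh\nu\le1$.
Solve each short-horizon problem by $2mh$ applications of~\eqref{eq:shortVI}, starting from zero.
Then \emph{LKHR} uses $4m^2h$ backups, and
\[
\norm{\wh y_m-\vs}\le8\cdot2^{-m}+3mh\nu .
\]
Consequently, for every finite MDP, every $\gamma\in(0,1]$, and every $\eps\in(0,1/2]$, one can compute $\vs$ within $\eps$ with $O(\tm\log^3(1/\eps))$ exact backups.
An $\eps$-optimal deterministic stationary policy can be computed with $O(\tm\log^3(\tm/\eps))$ exact backups.
\end{Cor}

The corresponding bound for $k$ steps of normalized VI is $\gamma^k+H\nu$.
With $h=2m\tm$, the corollary replaces the amplification factor $H$ by $6m^2\tm$.

The mixing time is not continuous in $P$: a small leak between two recurrent classes makes it very large.
The next result shows that the number of backups degrades only gradually with such leaks.

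\begin{Thm}[Nearly decomposable dynamics]\label{thm:meta}
Let $\gamma<1$, $\tau\in\N$, and $\zeta\ge0$.
Suppose that $\norm{P(\cdot|s,a)-\bar P(\cdot|s,a)}_1\le\zeta$ for all $(s,a)$, where the kernel $\bar P$ has $\tm\le\tau$.
For $\eps\in(0,1/2]$, a restarted version of \emph{LKHR} computes $\vs$ within $\eps$ with
\[
O\bigl(\tau(1+\zeta H)\log^5(2H)\log(1/\eps)\bigr)
\]
backups of $P$.
It needs to know $\tau$ and $\zeta$, but not $\bar P$.
\end{Thm}

We now show that these bounds are close to the best possible.
A \emph{backup method} maintains a list of vectors, which initially contains only $r$.
At the cost of one backup, it may append $\op{M}x$ for some $x$ in the list.
At no cost, it may apply any function $\R^j\to\R$ entrywise to $j$ vectors in the list and append the result.
Its choices may depend on the entire MDP, and its output is a vector in the list.
This class contains LKHR with the VI solver, as well as VI with momentum, anchoring, or shifts by constant vectors, all started from zero.
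The first two constructions below adapt the path argument of~\cite{goyal,leeryu23}.

\begin{Prop}[Lower bounds]\label{prop:lower}
Let $k,\tau\in\N$, $\zeta\in(0,1]$, and $\gamma\in(0,1]$.
In each of the following cases, there is an MDP with the stated property on which every backup method with $k$ backups has at least the stated error.
\begin{itemize}
\item[(i)] The MDP has $\tm\le\tau$, and the error is $\frac12(\gamma\,4^{-1/\tau})^{k+1}$.
\item[(ii)] The kernel is as in Theorem~\ref{thm:meta}, and the error is $\frac12\gamma^{(k+1)(1+2/(\zeta\tau))}$.
\item[(iii)] An optimal policy has $t(\pi^\star)=1$, and the error is $\gamma/4$, provided that $2(k+1)\le H$.
\end{itemize}
\end{Prop}

For $\gamma\ge1/2$, part~(i) forces $\Omega(\min\{\tau,H\}\log(1/\eps))$ backups for small $\eps$.
Together, parts~(i) and~(ii) force $\Omega(\min\{H,\tau(1+\zeta H)\})$ backups at a small constant accuracy.
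Part~(iii) shows a real difference between control and evaluation: some condition on suboptimal policies is unavoidable.

\subsection{Value estimation from samples}

All $2m$ problems share the kernel $P$, so they can be learned from one stream of transitions.
Maintain tables $X_1,\dots,X_m,Y_1,\dots,Y_m$, and put $X_0\Let0$ and $Y_0\Let X_m-\alpha X_{m-1}$.
When the $n$-th visit to $(s,a)$ leads to $s'$, update all tables simultaneously by
\begin{equation}\label{eq:async}
\begin{aligned}
X_i(s,a)&\leftarrow(1-\eta_n)X_i(s,a)+\eta_n\Bigl(\tfrac1h(r+\alpha X_{i-1})(s,a)+\beta\max_bX_i(s',b)\Bigr),\\
Y_i(s,a)&\leftarrow(1-\eta_n)Y_i(s,a)+\eta_n\Bigl(\tfrac1h(qr+\alpha Y_{i-1})(s,a)+\beta\max_bY_i(s',b)\Bigr).
\end{aligned}
\end{equation}
This changes one entry of each table and uses no importance weights.

\begin{Cor}[Convergence under arbitrary behavior]\label{cor:async}
Let $\eta_n\in[0,1]$ be deterministic, with $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$.
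Let the visited pairs be chosen by any history-dependent rule that visits every pair infinitely often almost surely.
Then $X_i\to x_i$ and $Y_i\to y_i$ almost surely, with $x_i$ and $y_i$ as in~\eqref{eq:exact}.
In the setting of Theorem~\ref{thm:main}, the limit of $Y_m$ is within $7\cdot2^{-m}$ of $\vs$.
\end{Cor}

For a finite-sample bound, suppose that $r$ is known and that $P(\cdot|s,a)$ can be sampled at any pair.
Write $N\Let|\set{S}||\set{A}|$.

\begin{Cor}[Sample complexity]\label{cor:samples}
For every finite MDP, every $\gamma\in(0,1]$, and $\eps,\delta\in(0,1/2]$, one can compute, with probability at least $1-\delta$, an $\eps$-accurate estimate of $\vs$ and an $\eps$-optimal staged or stationary policy using
\[
\widetilde O\bigl(N(\tm\eps^{-2}+\tm^2)\bigr)
\]
samples and time, and $\widetilde O(N)$ memory.
The hidden factors are logarithmic in $N$, $\tm$, $1/\eps$, and $1/\delta$.
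\end{Cor}

The leading term has the order of the lower bound for mixing MDPs in~\cite{js21}.
Model-based methods attain this order~\cite{zc24}, and optimal model-free rates for average-reward MDPs are studied in~\cite{zc26}.
The point of the corollary is that an unmodified short-horizon learner suffices, even in multichain problems.

\section{Examples}\label{sec:examples}

\textbf{The second pass is needed.}
Let $\gamma=1$.
At a state $s$, the agent may stay and receive $1-c$, or receive $0$ and leave for an absorbing state with reward $1$.
Then $\vs=1$ and $\tm\le2$.
Let $0<c<1/(mh)$.
By induction in~\eqref{eq:shortVI}, for $1\le i\le m$,
\[
x_i(s,\mathrm{leave})\le i-1/h<i(1-c)=x_i(s,\mathrm{stay}).
\]
Every policy of the first pass therefore stays, and $y_0(s,\mathrm{stay})=1-c$.
Evaluating that policy with its exact limiting kernel gives the same value.
The first pass alone thus has an error of order $1/(mh)$, whereas the error after both passes is at most $7\cdot2^{-m}$.

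\textbf{Deterministic dynamics.}
Under a deterministic kernel, each trajectory of a policy in $\Pi$ consists of a path and a cycle with at most $|\set{S}|+1$ pairs in total.
The average of the first $n$ powers is then within $2(|\set{S}|+1)/n$ of the limiting kernel, so $\tm\le4(|\set{S}|+1)$.
Hence $O(|\set{S}|\log^3(1/\eps))$ backups with a fixed schedule of coefficients suffice for every $\gamma$.
In contrast, on two absorbing states with rewards $0$ and $1$, VI from zero has error at least $\gamma^k/2$ after any constant shift.

\textbf{Slow policies that do not compete.}
Let the reward be $1$ at an absorbing goal state and $0$ elsewhere.
Suppose that an optimal policy reaches the goal from every pair in expected time at most $T\in\N$.
Put $\tau=1664T$ and $\kappa=16T/h$, where $\tau\le h\le H$.
Markov's inequality gives $t(\pi^\star)\le4T$, and $\vs\ge1-T/H\ge1-\kappa$, so Assumption~\ref{as:mix}(a) holds.
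If $\op{N}_h^\pi r\ge\vs-12\kappa$, the hitting time $\theta$ of the goal under $\pi$ satisfies, from every pair,
\[
\frac{\tau}{2h}\Pr(\theta\ge\tau)\le1-\mathbb{E}[\beta^\theta]\le13\kappa .
\]
Thus $\Pr(\theta\ge\tau)\le1/4$ and $t(\pi)\le\tau$, which is part~(b).
The assumption holds with $\tau=O(T)$, however slowly the remaining policies mix.

\section{Conclusion}\label{sec:conc}

Tail completion accelerates control globally when it is placed between two passes of short-horizon optimization.
The mixing time then replaces the horizon in the number of backups, in the amplification of errors, and in the sample complexity, for all finite MDPs and up to the average-reward limit.

Some questions remain.
Our upper and lower bounds differ by a factor $\log^2(1/\eps)$, so we do not prove a geometric rate that is uniform in $\gamma$.
The short horizon must be chosen using an upper bound on the mixing time.
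With a solver of accuracy comparable to $\eps$, the policy that we obtain is staged; our construction of a stationary policy needs higher accuracy.
Finally, our approximation errors are measured in the $\infty$-norm, and we have not tested the method with neural function approximation.

\appendix

\section{Technical Proofs}\label{appx:proofs}

\subsection{Notation and preliminaries}

When a policy $\pi$ is fixed, we drop its superscript and write $\op{A}\Let(h-1)(\op{I}-\op{P})$ and $\op{N}\Let\op{N}_h=(\op{I}+\op{A})^{-1}$.
Then $\Pinf\op{A}=0$, $\Pinf v^\pi=\Pinf r$, and $r-\op{A}x\le\op{W}x$ for all $x$.
The definition of $q$ gives $h-\alpha=(h-1)/\gamma$ and $q=(1-\gamma)(h-\alpha)$.
By~\eqref{eq:bellman},
\begin{equation}\label{eq:d}
d\Let(q\op{I}+\op{A})\vs-qr=\frac{h-1}{\gamma}\bigl(\vs-(1-\gamma)r-\gamma\op{P}\vs\bigr)\ge0,
\end{equation}
with equality for $\pi=\pi^\star$.
It follows that
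\begin{equation}\label{eq:fix}
\op{N}(qr+\alpha\vs)=\vs-\op{N}d\le\vs\qquad\text{and}\qquad\op{S}_h(qr+\alpha\vs)=\vs .
\end{equation}

\textbf{Mixing estimates.}
Let $\op{K}$ be as in the definition of $t(\pi)$.
Absorption gives $\op{K}^m-\Pinf=(\op{K}-\Pinf)^m$, and the same identity holds for $\op{N}_t$.
For finite $t$, let $b=1-1/t$.
The matrix $\op{N}_t-b^j\op{P}^j\op{N}_t$ is nonnegative with row sums $1-b^j$.
Hence $\norm{\op{N}_t(\op{I}-\op{P}^j)}\le2(1-b^j)\le2j/t$.
Taking norms in
\[
\op{N}_t-\Pinf=\op{N}_t(\op{I}-\op{K})+(\op{N}_t-\Pinf)(\op{K}-\Pinf)
\]
gives $\norm{\op{N}_t-\Pinf}\le4t(\pi)/t$.
Thus, for all $j\in\N$ and $t\in[1,\infty]$,
\begin{equation}\label{eq:mix}
\norm{\op{K}^j-\Pinf}\le2^{-j},\qquad\norm{\op{N}_t^j-\Pinf}\le(4t(\pi)/t)^j .
\end{equation}
A difference of stochastic matrices annihilates constants, and $\norm{r-1/2}\le1/2$.
Therefore,
\begin{equation}\label{eq:mixr}
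\norm{\op{N}^jr-v^\pi}\le\tfrac12(4t(\pi)/h)^j+2t(\pi)/H .
\end{equation}

\textbf{The two passes.}
For the exact iterates~\eqref{eq:exact}, write $w_i\Let x_i-\alpha x_{i-1}=\op{W}x_i$ for $i\ge1$, so that $y_0=w_m$.
The following facts hold for any initialization $\wh x_0=x_0$.
Since $\op{S}_h$ is nonexpansive,
\begin{equation}\label{eq:stab}
\norm{\wh x_i-x_i}\le i\xi,\qquad\norm{\wh y_i-y_i}\le(2m+i)\xi .
\end{equation}
By~\eqref{eq:fix} and monotonicity, if $w_m\le\vs+R$ with $R\ge0$, then
\begin{equation}\label{eq:second}
\alpha^m(\op{N}_h^{\pi^\star})^m(w_m-\vs)\le y_m-\vs\le R .
\end{equation}
Here the lower bound comes from iterating $y_i\ge\op{N}_h^{\pi^\star}(qr+\alpha y_{i-1})=\vs+\alpha\op{N}_h^{\pi^\star}(y_{i-1}-\vs)$.
Equation~\eqref{eq:fix} also gives $\norm{y_i-\vs}\le\norm{w_m-\vs}$ for all $i$.

\subsection{Proof of Lemma~\ref{lem:over}}

\textbf{Part (i).}
By the definitions of $u$ and $d$,
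\begin{equation}\label{eq:u}
(\op{I}+\op{A})u=r-\alpha\op{A}x-\vs-\op{A}\vs=\alpha(r-\op{A}x-\vs)-d\le R-d .
\end{equation}
Let $\phi\Let R-u$.
Then $(\op{I}+\op{A})\phi\ge d\ge0$.
Since $\op{N}$ is nonnegative and $\op{I}+\op{A}=h(\op{I}-\beta\op{P})$, we obtain
\[
\phi\ge\op{N}d\ge0\qquad\text{and}\qquad\phi\ge\beta\op{P}\phi .
\]
For $j\le h/2$, we have $\beta^j\ge1-j/h\ge1/2$, and hence $\op{P}^j\phi\le2\phi$.
Averaging gives $\op{K}\phi\le2\phi$, which is $u\le(R+\op{K}u)/2$.
This part does not use the bounds on $r$.

\textbf{Part (ii).}
Now let $\op{K}$ be as in the definition of $t(\pi)$.
Then $\op{K}^m$ is a convex combination of powers $\op{P}^j$ with $j\le h/2$.
Put $\ell\Let\vs-v^\pi$, so that $0\le\ell\le1$.
Applying $\Pinf$ to the first equality in~\eqref{eq:u} gives $\Pinf u=\Pinf(r-\vs)=-\Pinf\ell\le0$.
By~\eqref{eq:mix}, $\op{K}^mu\le2^{-m}\norm{u}$, and part~(i) yields the first claim.

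By~\eqref{eq:bellman} and~\eqref{eq:d}, $\ell=\gamma\op{P}\ell+\gamma d/(h-1)\le\op{P}\ell+d/(h-1)$.
For $k+1\le h/2$, the bound $\beta^{k+1}\ge1/2$ gives $1/(h-1)\le2\beta^k/h$.
Hence, for $j\le h/2$,
\[
\ell\le\op{P}^j\ell+\frac1{h-1}\sum_{k<j}\op{P}^kd\le\op{P}^j\ell+2\op{N}d\le\op{P}^j\ell+2\phi .
\]
Averaging gives $\ell\le\op{K}^m\ell+2\phi$.
Since $\Pinf(\ell+u)=0$ and $-u\le\phi$,
\[
\op{K}^m\ell=\op{K}^m(\ell+u)-\op{K}^mu\le2^{-m}(1+\norm{u})+\op{K}^m\phi\le2^{-m}(1+\norm{u})+2\phi .
\]
The second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $c_i\Let\sum_{j=0}^{i-1}\alpha^j$.
Then $c_{i+1}=c_i+\alpha^i=1+\alpha c_i$ and $1-qc_i=\alpha^i$.
Since $q\le h/H\le1/(2m)$, we have $\alpha^i\ge1/2$ for $i\le m$.

\textbf{Lower bound on the first pass.}
Let $\sigma\Let4t(\pi^\star)/h\le\min\{\kappa,1/2\}$.
Using $\pi^\star$ in every step of~\eqref{eq:exact} and applying~\eqref{eq:mixr}, we obtain, for $i\le m$,
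\begin{equation}\label{eq:xlow}
x_i\ge\sum_{j=1}^i\alpha^{j-1}(\op{N}_h^{\pi^\star})^jr\ge c_i\vs-\sigma-\frac{2m\,t(\pi^\star)}H\ge c_i\vs-2\kappa .
\end{equation}

\textbf{Overshoot of the first pass.}
We prove by induction that
\begin{equation}\label{eq:R}
w_i\le\vs+R_i,\qquad R_i\Let\kappa\bigl(2^{1-i}+5\cdot2^{-m}\bigr),\qquad i=1,\dots,m .
\end{equation}
The case $i=1$ follows from Assumption~\ref{as:mix}(a), since $w_1=\op{S}_hr$.
Suppose that~\eqref{eq:R} holds up to some $i<m$.
As $5m2^{-m}\le1$,
\begin{equation}\label{eq:xup}
x_i=\sum_{j=1}^i\alpha^{i-j}w_j\le c_i\vs+3\kappa .
\end{equation}
Consider any $\pi\in\Pi$ with
\begin{equation}\label{eq:compet}
\op{N}_h^\pi(r+\alpha x_i)\ge x_{i+1}-\kappa .
\end{equation}
By~\eqref{eq:fix}, $\alpha\op{N}\vs\le\vs-q\op{N}r$.
Together with~\eqref{eq:xlow} and~\eqref{eq:xup}, this gives
\[
c_{i+1}\vs-3\kappa\le\op{N}r+c_i\alpha\op{N}\vs+3\kappa\le\alpha^i\op{N}r+c_i\vs+3\kappa .
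\]
Thus $\alpha^i(\vs-\op{N}r)\le6\kappa$, and so $\op{N}r\ge\vs-12\kappa$.
By Assumption~\ref{as:mix}(b), every policy satisfying~\eqref{eq:compet} has $t(\pi)\le\tau$.

Apply Lemma~\ref{lem:over} with $x=x_i$, $R=R_i$, and a policy that attains $x_{i+1}$.
Then $u=w_{i+1}-\vs$.
Part~(i) gives $u\le R_i\le2\kappa$, while~\eqref{eq:xlow} and~\eqref{eq:xup} give $u\ge-5\kappa$.
Hence $\norm{w_{i+1}-\vs}\le5\kappa$.
Part~(ii) now gives $u\le(R_i+5\kappa2^{-m})/2=R_{i+1}$, which completes the induction.

\textbf{Values.}
For $\pi=\pi^\star$, we have $w_m=\op{W}x_m\ge r-\op{A}x_m$.
Therefore,
\[
\Pinf(w_m-\vs)\ge\Pinf(r-\vs)=0 .
\]
By~\eqref{eq:mix}, $\op{N}^m(w_m-\vs)\ge-\sigma^m\norm{w_m-\vs}\ge-5\cdot2^{-m}$.
Since $R_m\le7\cdot2^{-m}$, inequality~\eqref{eq:second} yields
\begin{equation}\label{eq:yfinal}
-5\cdot2^{-m}\le y_m-\vs\le7\cdot2^{-m}.
\end{equation}
Combining this with~\eqref{eq:stab} proves the value bound.
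Next, $0\le x_i\le i$ and $\norm{y_i}\le1+5\kappa\le6$.
If $2m\xi\le1$, then~\eqref{eq:stab} bounds the rewards by $m+1$ in the first pass and by $8$ in the second.
Both bounds are at most $2m$.

\textbf{Policy.}
By~\eqref{eq:stab} and the definition of a $\xi$-solver,
\[
x_m-2m\xi\le\op{N}_h^{\pi_0}(r+\alpha x_{m-1})\le x_m .
\]
Since $2m\xi\le\kappa$, the policy $\pi_0$ satisfies~\eqref{eq:compet} with $i=m-1$, so $t(\pi_0)\le\tau$.
Apply Lemma~\ref{lem:over}(ii) with $x=x_{m-1}$, $\pi=\pi_0$, and $R=R_{m-1}\le9\cdot2^{-m}$.
Here $w_m-\vs-2m\xi\le u\le w_m-\vs$ and $\norm{u}\le6$.
We obtain
\begin{equation}\label{eq:pi0}
v^{\pi_0}\ge4w_m-3\vs-b,\qquad b\Let43\cdot2^{-m}+8m\xi .
\end{equation}

Let $z_i$ be the normalized value of the staged policy when its counter starts at $i$.
Then $z_0=v^{\pi_0}$, and conditioning on the first coin gives, also for $\gamma=1$,
\[
z_i=\frac\alpha h z_{i-1}+\Bigl(1-\frac\alpha h\Bigr)\bigl((1-\gamma)r+\gamma\op{P}^{\pi_i}z_i\bigr).
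\]
Multiplying by $h$ shows that $z_i=\Phi_i(z_{i-1})$, where $\Phi_i(z)\Let\op{N}_h^{\pi_i}(qr+\alpha z)$.
The composition $\Phi\Let\Phi_m\circ\dots\circ\Phi_1$ is affine, monotone, and nonexpansive, and $\Phi(\vs)\le\vs$ by~\eqref{eq:fix}.
The solver guarantees $\Phi_i(\wh y_{i-1})\ge\wh y_i-2\xi$.
With~\eqref{eq:stab} and~\eqref{eq:yfinal}, this gives
\[
\Phi(w_m)\ge\Phi(\wh y_0)-2m\xi\ge\wh y_m-4m\xi\ge\vs-5\cdot2^{-m}-7m\xi .
\]
Finally, applying $\Phi$ to~\eqref{eq:pi0} yields
\[
v^{\wh\pi}=\Phi(v^{\pi_0})\ge4\Phi(w_m)-3\Phi(\vs)-b\ge\vs-63\cdot2^{-m}-36m\xi .
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:backups}}

For $\norm{f}\le2m$, the error after $2mh$ inexact applications of~\eqref{eq:shortVI} is at most
\[
\xi\Let2me^{-2m}+h\nu\le1/(2m).
\]
The value and reward bounds in Theorem~\ref{thm:main} use only the accuracy of the returned vectors, and the bound on each reward uses only the earlier calls.
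By induction over the calls, every reward has norm at most $2m$ and every returned vector is $\xi$-accurate.
The first claim follows because $6m^2e^{-2m}\le2^{-m}$ for $m\ge5$.

For the second claim, take $m=\max\{5,\lceil\log_2(8/\eps)\rceil\}$, $\tau=\tm$, $\kappa=1$, and $h=2m\tm$.
If $H\ge2mh$, the first claim applies, with $8m^3\tm$ backups.
Otherwise, $2m^2h\ge mH$ steps of VI give an error of at most $e^{-m}$.

For the policy, let $H'\Let\min\{H,16\tm/\eps\}$.
By~\eqref{eq:mix}, replacing $H$ by $H'$ changes every $v^\pi$ by at most $\eps/4$.
Compute the optimal value for the horizon $H'$ within $\eps/(4H')$.
A greedy policy for this estimate violates the optimality equation~\eqref{eq:bellman} by at most $\eps/(2H')$.
It is therefore $(\eps/2)$-optimal for $H'$, and hence $\eps$-optimal for $H$. \qed

\subsection{Proof of Theorem~\ref{thm:meta}}

\textbf{One restart.}
Let $m\in\N$ and $h=2m\tau$, and suppose first that
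\begin{equation}\label{eq:plateau}
h\le H,\qquad 2^m\ge64H,\qquad64m\zeta H\le1 .
\end{equation}
In this step, $r$ may be any real vector.
Given $v$ with $\norm{v-\vs}\le\Delta$, we show that LKHR started from $x_0=v/q$ halves this bound with $O(\tau m^3)$ backups.

Fix $\pi$, and mark the operators of $\bar P$ with a bar.
Let $\bar{\op{K}}$ be the combination in the definition of its mixing time, and let $\op{K}$ be the same polynomial in $\op{P}$.
Telescoping gives $\norm{\op{K}^m-\bar{\op{K}}^m}\le m\tau\zeta$.
Also, $\op{N}-\bar{\op{N}}=\op{N}(\bar{\op{A}}-\op{A})\bar{\op{N}}$ has norm at most $h\zeta$.
By~\eqref{eq:mix} and absorption, both $\bar{\op{K}}^m(\op{I}-\bar{\op{N}})$ and $\bar{\op{N}}^m(\op{I}-\bar{\op{N}})$ have norm at most $2^{1-m}$.
Using $1/q\le2H/h\le H$ and~\eqref{eq:plateau}, we conclude that
\begin{equation}\label{eq:drift}
\max\bigl\{\norm{\op{K}^m(\op{I}-\op{N})},\norm{\op{N}^m(\op{I}-\op{N})}\bigr\}\le2^{1-m}+3mh\zeta\le q/8 .
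\end{equation}

Let $e_i\Let qx_i-\vs$.
Since $qx_{i+1}=\op{S}_h(qr+\alpha qx_i)$, equation~\eqref{eq:fix} gives $\norm{e_i}\le\Delta$.
Hence $w_i-\vs=(e_i-\alpha e_{i-1})/q$ has norm at most $2H\Delta$.
By~\eqref{eq:fix} again, the vector $u$ of Lemma~\ref{lem:over} at $x=x_i$ satisfies
\begin{equation}\label{eq:qu}
qu=-\op{N}d-\alpha(\op{I}-\op{N})e_i .
\end{equation}
Since $d\ge0$, inequality~\eqref{eq:drift} gives $\op{K}^mu\le\Delta/8$.
Apply Lemma~\ref{lem:over}(i) to a policy that attains $x_{i+1}$.
It shows that $w_i\le\vs+R$ with $R\ge0$ implies $w_{i+1}\le\vs+R/2+\Delta/16$.
Consequently,
\[
w_m-\vs\le2^{2-m}H\Delta+\Delta/8\le\Delta/4 .
\]
For $\pi=\pi^\star$ and $i=m-1$, we have $d=0$ and $w_m-\vs\ge u$.
Then~\eqref{eq:drift} and~\eqref{eq:qu} give $\op{N}^m(w_m-\vs)\ge-\Delta/8$.
By~\eqref{eq:second}, $\norm{y_m-\vs}\le\Delta/4$.

By~\eqref{eq:stab}, the accuracy $\xi=\Delta/(12m)$ ensures $\norm{\wh y_m-\vs}\le\Delta/2$.
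Start each short-horizon VI from the preceding iterate, which is within $O(H\Delta)$ of its target.
Each of the $2m$ calls then needs $O(h\log(mH))=O(\tau m^2)$ backups, as required.

\textbf{General horizons.}
Let $m=\lceil\log_2(64H)\rceil$, $h=2m\tau$, and $L\Let\min\{H,1/(64m\zeta)\}$, with $L=H$ if $\zeta=0$.
Then $H/L\le1+64m\zeta H$.
If $L<h$, then $H=O(\tau m^2(1+\zeta H))$, and VI meets the claimed bound.

Otherwise,~\eqref{eq:plateau} holds with $L$ in place of $H$.
Let $p\Let(L-1)/(H-1)\ge L/(2H)$.
By~\eqref{eq:fix} with short horizon $L$, the map
\[
v\mapsto\op{S}_L\bigl(pr+(1-p)v\bigr)
\]
is a $(1-p)$-contraction with fixed point $\vs$.
If $\norm{v-\vs}\le\Delta$, the image of $v$ is the optimal value of a problem of horizon $L$, and it lies within $2\Delta$ of $v$.
Thus $O(m)$ restarts compute it within $p\Delta/2$, and the result is within $(1-p/2)\Delta$ of $\vs$.
Starting from $v=0$ and $\Delta=1$, the total number of backups is $O(\tau m^4(H/L)\log(1/\eps))$.
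This gives the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

For parts~(i) and~(ii), there is a single action.
Take two copies of a path with positions $0,\dots,k+1$.
The last positions are absorbing, with reward $1$ in the first copy and $0$ in the second.
All other rewards are zero.
In both constructions, a transition stays in place, advances by one position, or enters a common absorbing sink, with the same probabilities in the two copies.
By induction, after $j$ backups, every vector in the list agrees on the two copies at positions $0,\dots,k-j$.
The error after $k$ backups is therefore at least half the value at the start of the first copy.

\textbf{Part (i).}
Advance with probability $4^{-1/\tau}$, and otherwise enter the sink.
The chain is absorbed within $\tau$ steps with probability at least $3/4$, so $\norm{\op{P}^\tau-\Pinf}\le1/2$.
The value at the start is $(\gamma\,4^{-1/\tau})^{k+1}$.

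\textbf{Part (ii).}
At the positions $\tau,2\tau,\dots$ that do not exceed $k$, advance with probability $\zeta/2$ and otherwise stay.
At the other positions up to $k$, always advance.
Making the former positions absorbing changes each row by at most $\zeta$ and gives a chain that is absorbed within $\tau$ steps.
The expected time to traverse the path is at most $(k+1)(1+2/(\zeta\tau))$.
Jensen's inequality gives the required lower bound on the value.

\textbf{Part (iii).}
Let $L=2(k+1)\le H$ and $\set{S}=\set{A}=\{0,\dots,L\}$.
State $0$ is absorbing with reward zero.
At a state $s\ge1$, action $a$ has reward $a/L$.
It stays at $s$ if $a\le s$, and moves to $s-1$ otherwise.
The policy $\pi^\star(s)=s$ has normalized state value $s/L$, and $t(\pi^\star)=1$.
It is optimal because $(1-\gamma)+\gamma(s-1)/L\le s/L$ for $s\ge1$.
By induction, after $j$ backups, every vector $x$ in the list has $x(s,\cdot)$ independent of $s$ for $s\ge j+1$.
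The output therefore agrees at $(L,0)$ and $(k+1,0)$, where $\vs$ equals $\gamma$ and $\gamma/2$, respectively. \qed

\subsection{Proof of Corollary~\ref{cor:async}}

We use the following result of Tsitsiklis~\cite[Thms.~1 and~3]{tsitsiklis}.
Consider an asynchronous stochastic approximation whose mean map is a contraction in a weighted maximum norm.
Suppose that the step sizes of each coordinate are adapted, lie in $[0,1]$, and have an infinite sum and a uniformly bounded sum of squares.
Suppose also that the noise has conditional mean zero and conditional variance at most a constant times one plus the squared norm of the iterate.
Then the iterates converge almost surely to the fixed point.

Order the tables as $(Z_1,\dots,Z_{2m})=(X_1,\dots,X_m,Y_1,\dots,Y_m)$, and use the norm $\max_j4^{-j}\norm{Z_j}$.
The mean target of $Z_j$ in~\eqref{eq:async} is $f_j/h+\beta\op{M}Z_j$.
Here $f_j$ is an affine function of the earlier tables whose coefficients have absolute sum at most $2$.
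The mean map is therefore a contraction with modulus at most $\beta+1/(2h)<1$, and its fixed point is~\eqref{eq:exact}.
The noise $\beta(\max_bZ_j(s',b)-\op{M}Z_j(s,a))$ is conditionally centered and bounded by $2\norm{Z_j}$.
Convergence follows, and~\eqref{eq:yfinal} bounds the error of the limit. \qed

\subsection{Proof of Corollary~\ref{cor:samples}}

Jin et al.~\cite[Thm.~1.1]{tvrvi} prove the following.
For an MDP with horizon $h$ and known rewards in $[0,1]$, an $\eps'$-optimal policy and $\eps'$-accurate state values, both in unnormalized units, can be computed with probability at least $1-\delta'$ using $\widetilde O(N(h^3/\eps'^2+h^2))$ samples and time, and $O(N)$ memory.

Given $f$ with $\norm{f}\le2m$, rescale it to $[0,1]$ and take $\eps'=h\xi/(8m)$.
This gives a policy and normalized state values that are accurate to $\xi/2$.
By Hoeffding's inequality, $\widetilde O(m^2/\xi^2)$ further samples per pair convert the state values into a $\xi$-accurate estimate of $\op{S}_hf$.
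We obtain a $\xi$-solver with cost $\widetilde O(N(hm^2/\xi^2+h^2))$.

Take $m=\lceil\log_2(126/\eps)\rceil$, $\tau=\tm$, $\kappa=1$, $h=2m\tm$, and $\xi=\eps/(72m)$.
Give each call fresh samples and conditional failure probability $\delta/(2m)$.
If $H\ge2mh$, the claim follows from Theorem~\ref{thm:main} and a union bound.
Otherwise, $H=O(m^2\tm)$, and one call to the same solver at horizon $H$ suffices. \qed

\end{document}
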